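# EFFICIENT IMPORTANCE SAMPLING FOR MONOTONE RECURSIONS WITH A HIDDEN SCALAR STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient rare-event algorithms normally use the dynamics of a system, or at least observe its state. We consider a recursion with $n$ independent inputs and a scalar state, monotone in that state, whose update maps are unknown and whose state is never seen. One can only choose the inputs and learn whether the final output exceeds a level. Suppose this event has probability at least $e^{-L}$. If each input has a known worst value of probability at least $\kappa$, we attain relative error $\epsilon$ at a cost polynomial in $n$, $L$, $1/\kappa$ and $1/\epsilon$, even when the input laws are known only through samples. If instead the inputs are real with arbitrary known laws, and the updates are also monotone in the inputs, the cost is $\exp(2\sqrt{L\log(n+1)})$ times a polynomial. For $4\log n\le L\le n^{3/2}$ this exponent is optimal up to a constant factor. With a two-dimensional monotone state, the worst-case cost is exponential in $n$. The upper bounds extend to noisy outputs under a margin condition.

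## 1 INTRODUCTION

An importance sampler is efficient when it reproduces the way in which a rare event occurs, and finding that way usually takes a detailed analysis of the model. Lam (2012) asked how much of this analysis can be replaced by experiments on a black box. He treated $P(\mu(S_n)>y)$, where $S_n$ is a sum of light-tailed i.i.d. variables with known law and $\mu$ is an unknown increasing function observed with noise. In that problem one number is missing, the root of $\mu(\xi)=y$. Once it is learned, exponential tilting applies.

This paper takes up the same question when the dynamics are inside the black box as well. We consider

$$p=P(\mu(X_n)>y),\qquad X_k=\varphi_k(X_{k-1},U_k),\quad k=1,\ldots,n, \tag{1}$$

where $X_0$ is fixed and $U_1,\ldots,U_n$ are independent. The measurable maps $\varphi_1,\ldots,\varphi_n,\mu$ are unknown. A *call* submits an input vector $(u_1,\ldots,u_n)$ of our choice and reports whether $\mu(X_n)>y$. No state is ever observed. We are given $L\ge1$ with $p\ge e^{-L}$.

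**Assumption 1 (Scalar Monotone State)** The states lie in $[-\infty,\infty]$. The function $\mu$ and all the functions $\varphi_k(\cdot,u)$ are nondecreasing.

This covers sums of unknown functions of the inputs, single-server queues, dams, and autoregressions with nonnegative coefficients. First-passage events are included by making the state $\infty$ absorbing. There is no smoothness, convexity or time homogeneity, and the event may occur in many unrelated ways.

Something must also be known about the inputs, since the indicator of a single unknown input vector satisfies Assumption 1. We use either of the following conditions.

**Assumption 2 (Worst Input)** The inputs take values in arbitrary measurable spaces and can be sampled. We know $\kappa>0$ and points $u_k^*$ such that $P(U_k=u_k^*)\ge\kappa$ and $\varphi_k(x,u)\le\varphi_k(x,u_k^*)$ for all $x,u$.

**Assumption 3 (Ordered Inputs)** The inputs are real with known quantile functions, and all the functions $\varphi_k(x,\cdot)$ are nondecreasing.

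We show that (1) can be estimated at polynomial cost under Assumptions 1 and 2. Under Assumptions 1 and 3, which put no condition on the tails, the minimax cost for fixed accuracy is $\exp(\Theta(\sqrt{n\log n}))$ in the large deviations regime $L=\Theta(n)$. Thus asymptotic optimality in the sense of Lam (2012) holds on this whole class. It fails once the state has two coordinates.

Earlier guarantees for black boxes are of a different kind. Arief et al. (2021) learn a monotone rare-event set and efficiently estimate bounds on its probability, which may be conservative. Deo and Murthy (2021) obtain logarithmic efficiency in fixed dimension for asymptotically homogeneous losses. Splitting along the trajectory (Kahn and Harris 1951, Dean and Dupuis 2009) requires the state to be observed.

The closest work is in approximate counting. With binary inputs, (1) is a monotone branching program in the sense of Meka and Zuckerman (2013). Gopalan, Klivans, and Meka (2010, Theorem 4.2) approximate its acceptance probability to relative error, given access to the states, their order and their transitions. Halman et al. (2014) treat explicit scalar dynamic programs in a similar way. With calls alone, Gopalan, Klivans, and Meka (2010, Theorem 1.5) learn functions of halfspaces to additive error, which does not resolve exponentially small probabilities in polynomial time. The random walk of Morris and Sinclair (2004) needs only membership tests, but its analysis is specific to knapsack constraints. We know of no earlier subexponential relative-error guarantee for (1) with a hidden state.

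Section 2 describes the procedure and Section 3 states the results. Section 4 discusses their limits, and Section 5 contains the proofs.

## 2 PROCEDURE AND EFFICIENCY CRITERION

Throughout, $0<\epsilon\le1/4$. Cost is the expected number of calls, input samples and arithmetic operations.

**Definition 1** A procedure is *$\epsilon$-accurate* on a class of systems if its output $Z$ satisfies $P(|Z-p|\le\epsilon p)\ge3/4$ for every system in the class.

The median of $O(L+\log(1/\epsilon))$ independent runs, truncated to $[0,1]$, has relative mean square error at most $2\epsilon^2$. When $L=O(n)$, a subexponential cost therefore gives asymptotic optimality as defined by Lam (2012).

**Setup.** Put

$$\Lambda=L+\log(8/\epsilon),\qquad \delta=10^{-6}\epsilon/(n^2\Lambda).$$

A *response* is a function $G(u_1,\ldots,u_n)$ with values in $[e^{-\Lambda},1]$ that is a nondecreasing function of the final state. The procedure estimates $m=EG(U)$ by evaluating a fixed function $\hat G$ with

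$$e^{-\delta}G\le\hat G\le e^{\delta}G. \tag{2}$$

For (1) we take $\hat G=G=\max\{1(\mu(X_n)>y),e^{-\Lambda}\}$, so that $p\le m\le(1+\epsilon/8)p$. The slack in (2) is needed only for noisy outputs.

Say that the input value $c$ *dominates* $u$ at step $k$ if $\varphi_k(x,u)\le\varphi_k(x,c)$ for all $x$. Section 5.1 reduces the problem to one in which $U_k$ ranges over a list $\Omega_k$ of at most $M$ values, with known positive probabilities $P_k$. There are two cases.

- **Case A.** The first value in each list dominates the others and has probability at least $\kappa$.
- **Case B.** Each value dominates all later values in its list.

A *prefix* is a choice $z$ of the first $k$ inputs, and a *suffix* is a choice $v$ of the remaining ones. Write $h(z)=EG(z,U_{k+1},\ldots,U_n)$. We use only two properties of the system:

**(M1)** Replacing an input by one that dominates it does not decrease $G$.

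**(M2)** For prefixes of equal length, $h(z)\le h(z')$ if and only if $G(z,v)\le G(z',v)$ for every $v$.

Property (M2) holds because the prefix with the larger state has at least as large a response for every suffix, and every suffix has positive probability.

Thus one suffix that distinguishes two prefixes reveals the order of their states. The difficulty is that such suffixes can be exponentially rare. We therefore replace an input by a dominating one unless we already hold a suffix that distinguishes them. This produces an overestimate, and a large overestimate yields a new distinguishing suffix.

A *probe* at step $k$ is a pair $(v,t)$, with $v$ a suffix of length $n-k$ and $t>0$. It *separates $z$ from $z'$* if

$$\hat G(z,v)<te^{-4\delta}\quad\text{and}\quad\hat G(z',v)>t. \tag{3}$$

The procedure keeps lists $\Pi_1,\ldots,\Pi_n$ of probes, initially empty. Its parameters are

$$T=\lceil10^5n^2\Lambda\rceil,\quad \lambda=\frac{\epsilon}{100n},\quad \eta=\frac{\lambda^2}{6\log(400nT)},\quad J=\left\lceil\frac{2\cdot10^4\log(200T)}{\epsilon^2}\right\rceil.$$

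It runs at most $T$ rounds of the following three stages, and outputs $0$ if no round returns.

**Stage 1: Building the sampler.** A *particle* at step $k$ consists of a box $B=C_1\times\cdots\times C_k$, a weight $w$, and a *corner* $z_B\in B$ whose $j$th coordinate dominates every value in $C_j$. Start with one particle of length zero and weight one. For $k=1,\ldots,n$, do the following.

*Splitting.* For each particle $(B,w)$, partition $\Omega_k$ into cells by going down the list. The first value opens an unlabelled cell and is its *head*. Each later value $u$ is compared with a head $c$. This is the first head in Case A, and the most recent head in Case B.

- If a probe in $\Pi_k$ separates $(z_B,u)$ from $(z_B,c)$, then $u$ heads a new cell, labelled by the first such probe.
- Otherwise $u$ joins the cell of $c$.

A cell $C$ with head $c$ gives a child with box $B\times C$, weight $wP_k(C)$ and corner $(z_B,c)$. The child carries the label of the cell.

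*Thinning.* For $\pi=(v,t)\in\Pi_k$, let $W_\pi$ be the total weight of the children, of all parents, whose corners $z'$ satisfy $\hat G(z',v)>te^{-2\delta}$. Set

$$\tau=\begin{cases}\eta\max\{W_\pi,e^{-\Lambda}\}&\text{for a child labelled }\pi,\\ \eta e^{-\Lambda}&\text{for an unlabelled child.}\end{cases}$$

A child of weight $w\ge\tau$ is kept unchanged. A child of weight $w<\tau$ is kept independently with probability $w/\tau$, and then receives weight $\tau$. If no particle remains, the round ends.

**Stage 2: Importance sampling.** Let $\hat V=\sum w\hat G(z_B)$, summed over the final particles. A *draw* selects a particle with probability $w\hat G(z_B)/\hat V$ and then samples $U$ from the input law conditioned on $B$. From $J$ independent draws, form

$$Z=\frac{\hat V}{J}\sum_{j=1}^J\frac{\hat G(U^{(j)})}{\hat G(z_{B^{(j)}})}.$$

If $Z\ge\hat V/4$, return $Z$.

**Stage 3: Learning.** Make one more draw $(B,U)$, with corner $(z_1,\ldots,z_n)$, and take $t$ uniform on $(0,e^\delta\hat G(z_B)]$. Put

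$$H_k=(z_1,\ldots,z_k,U_{k+1},\ldots,U_n),\qquad 0\le k\le n.$$

Find the least $k\ge1$ with $\hat G(H_k)>t$. If it exists, add the probe $((U_{k+1},\ldots,U_n),t)$ to $\Pi_k$.

Several components are borrowed. Distinguishing suffixes come from Angluin (1987), and their extraction from hybrids such as $H_k$ comes from Rivest and Schapire (1993). Thinning is classical Russian roulette, applied after listing all children as in Fearnhead and Clifford (2003). In the analysis we group prefixes by geometric ranges of $h$, as Gopalan, Klivans, and Meka (2010) do with visible states. The new elements are the observable threshold $W_\pi$, which controls both the error and the number of particles, and the bound on the number of rounds.

## 3 MAIN RESULTS

We write $\tilde O$ to hide powers of $\log(nL/\epsilon)$.

### 3.1 Bounds on the Cost

**Theorem 1** Under Assumptions 1 and 2, with $p\ge e^{-L}$, there is an $\epsilon$-accurate procedure whose cost is polynomial in $n$, $L$, $1/\kappa$ and $1/\epsilon$. It uses $O(n/(\kappa\epsilon^2))$ samples of each input and an expected $\tilde O(n^9L^3\kappa^{-2}\epsilon^{-4})$ calls. If the input laws are known and each is supported on at most $M$ points, then an expected $\tilde O(n^8L^3M\kappa^{-1}\epsilon^{-2})$ calls suffice.

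For example, let $f$ be a nondecreasing Boolean function computed by a monotone branching program of any width, with known variable order. One call decides whether $f\equiv0$. Otherwise Theorem 1 applies with $\kappa=1/2$ and $L=n$, the state being the number of accepted suffixes. So the satisfying assignments of $f$ can be counted by a fully polynomial randomized approximation scheme that uses only membership queries.

**Theorem 2** Under Assumptions 1 and 3, with $p\ge e^{-L}$, there is an $\epsilon$-accurate procedure of cost

$$\mathrm{poly}(n,L,1/\epsilon)\,\exp\left(2\sqrt{L\log(n+1)}\right).$$

The polynomial does not depend on the input laws or on the system.

Unbounded inputs and noisy outputs are handled as follows.

**Corollary 1** Suppose Assumption 1 holds and $p\ge e^{-L}$.

(a) Suppose the inputs are real and can be sampled, and each $\varphi_k(x,\cdot)$ is nondecreasing. Suppose we know $\kappa>0$ and levels $c_k$ with $P(U_k\ge c_k)\ge\kappa$ and

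$$P(\mu(X_n)>y,\ U_k>c_k\text{ for some }k)\le\epsilon p/8. \tag{4}$$

Then Theorem 1 holds without Assumption 2.

(b) Suppose a call returns $\mu(X_n)$ plus fresh centered noise of variance at most $\sigma^2$. Suppose we know $\sigma$ and a number $\Delta>0$ with

$$P(y-\Delta<\mu(X_n)\le y)\le\epsilon p/8. \tag{5}$$

Then Theorems 1 and 2 and part (a) hold with the cost multiplied by a polynomial in $n$, $L$, $1/\epsilon$, $\sigma/\Delta$ and, where it occurs, $\log(1/\kappa)$.

### 3.2 Lower Bounds

**Theorem 3** Suppose calls return the exact indicator of the event.

(a) Let $n\ge3$ and $4\log n\le L\le n^{3/2}$. There is $q\in(0,1)$ with the following property. Consider i.i.d. Bernoulli$(q)$ inputs and events $\{\sum_k a_kU_k>y\}$ of probability at least $e^{-L}$, with unknown $a_k\in[1,2]$. Every $1/4$-accurate procedure makes, on some such event, an expected number of calls at least

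$$\tfrac12\max\left\{\exp\left(\tfrac1{12}\sqrt{L\log n}\right),\ q^{-1/8}\right\}.$$

(b) Let $n\ge20$. Consider fair binary inputs, states in $\mathbb R^2$, maps $\varphi_k,\mu$ that are nondecreasing in every coordinate, and $p\ge2^{-n}$. Every $1/4$-accurate procedure makes at least $\frac12(4/3)^{\lfloor n/8\rfloor}$ expected calls on some such system.

(c) Let $\kappa\le1/4$. Consider systems satisfying Assumptions 1 and 2 with $p\ge\kappa^n$. An $\epsilon$-accurate procedure that knows the input laws only through $N$ samples of each must have $N\ge n/(24\kappa\epsilon^2)$.

The systems in (a) satisfy all three assumptions, with $\kappa=q$. Hence the exponent in Theorem 2 has the right order, and a power of $1/\kappa$ cannot be avoided in Theorem 1. By (b), neither theorem extends to two-dimensional states. By (c), the amount of input data in Theorem 1 is optimal among bounds that do not depend on $L$.

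### 3.3 Comparison to the Two-Stage Algorithm

The problem of Lam (2012) satisfies (4) and (5) with polynomial $1/\kappa$ and $1/\Delta$. Let $\xi_n$ be the root, $\theta_n$ the corresponding tilt and $I$ the rate function. Theorem 3 of that paper gives $P(\xi_n-x<S_n\le\xi_n)=O(xp)$ for small $x$. Since $\mu'$ is bounded below there, (5) holds with $\Delta$ of order $\epsilon$. For (4), a change of measure gives

$$P(S_n>\xi_n,\ U_k>c)\le e^{-nI(\xi_n/n)}P_{\theta_n}(U_k>c)=O\left(\sqrt n\,p\,P(U_k>c)^\alpha\right)$$

for some $\alpha>0$. The last step uses the exact asymptotic for $p$ and Hölder's inequality, as $\theta_n$ stays in a compact subset of the interior of the domain of the moment generating function. Related truncation estimates appear in Huang, Lam, and Liu (2024).

Corollary 1 therefore solves that problem at polynomial cost, by a procedure that does not use the fact that the system is a sum. When the sum is known, the two-stage algorithm remains far cheaper.

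## 4 DISCUSSION: LIMITS OF THE RESULTS

The results identify when subexponential and polynomial costs are possible. The polynomials are large, and we make no claim that the procedure is practical with the stated parameters. The constants $2$ and $1/12$ in Theorems 2 and 3 do not match.

The procedure must know the order in which the inputs enter the recursion, and must be able to set all of them. Conditions (4) and (5) are assumptions that it does not verify. Whether polynomial cost is possible when the order of the inputs is unknown is left open.

## 5 PROOFS

### 5.1 Main Proof

We first treat the finite problem of Section 2. Fix probe lists containing at most $T$ probes in total, and consider one round. Summing over the particles after thinning at step $k$, define

$$V_k=\sum w\,h(z_B),\qquad A_k=\sum w\,E[G(U)\mid(U_1,\ldots,U_k)\in B].$$

Then $V_0=A_0=m$, and $A_k\le V_k$ by (M1). We need three estimates. The first says that the errors are small relative to $V_n$, however poor the probes are.

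**Theorem 4** With probability at least $1-1/(100T)$,

$$V_n>0,\qquad\max_kV_k\le2V_n,\qquad|A_n-m|\le\epsilon V_n/50. \tag{6}$$

Given any outcome of Stage 1 with $V_n>0$, with probability at least $1-1/(100T)$,

$$|Z-A_n|\le\epsilon V_n/25. \tag{7}$$

The second measures progress in learning. Section 5.3 defines a set of at most $720n^2\Lambda$ *gaps*, depending only on $G$ and the input laws, and what it means for a probe to *resolve* a gap.

**Theorem 5** With probability at least $1/5$, the round either returns or adds a probe that resolves a previously unresolved gap.

The third bounds the number $K_k$ of particles after step $k$.

**Theorem 6** In Case A, $EK_k\le1+T/(\kappa\eta)$. In Case B, $EK_k=O\left(nT\eta^{-2}\exp(2\sqrt{\Lambda\log(n+1)})\right)$.

*Proof of Theorems 1 and 2.* **The finite problem.** The event in Theorem 5 can occur in at most $720n^2\Lambda+1$ rounds. Hence the expected number of rounds is at most $5(720n^2\Lambda+1)\le0.04T$, and some round returns with probability at least $0.96$. By Theorem 4, (6) and (7) hold in all rounds with probability at least $0.98$.

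In a returning round, $V_n\le e^\delta\hat V\le5Z$. Then (6) and (7) give $|Z-m|\le0.06\epsilon V_n\le0.3\epsilon Z$. Since $\epsilon\le1/4$, it follows that

$$P(|Z-m|\le\epsilon m/3)\ge0.94. \tag{8}$$

Step $k$ uses at most $K_{k-1}M|\Pi_k|$ evaluations of $\hat G$, and Stages 2 and 3 use at most $K_n+J+n$. If $K$ denotes the bound in Theorem 6, the expected total is $O(T^2MK+TJ)$. In Case A this is $\tilde O(n^8L^3M\kappa^{-1}\epsilon^{-2})$. The remaining work is larger by at most a polynomial factor. This proves the last claim of Theorem 1.

It remains to replace general input laws by finite ones under which the mean $\tilde m$ of $G$ satisfies $|\tilde m-m|\le\epsilon m/4$. This suffices whenever $|m-p|\le\epsilon p/4$, because

$$(1+\epsilon/3)(1+\epsilon/4)^2\le1+\epsilon,\qquad(1-\epsilon/3)(1-\epsilon/4)^2\ge1-\epsilon.$$

**Reduction under Assumption 2.** Draw $N=\lceil1000n/(\kappa\epsilon^2)\rceil$ samples of each input and use the empirical laws. Then $\tilde m$ is a product-form estimator (Kuntz, Crucinio, and Johansen 2022), and $E\tilde m=m$.

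Let $D$ contain each index $k$ independently with probability $1/N$. Expanding the square gives $E\tilde m^2=E[G(U)G(U')]$, where $U'_k=U_k$ for $k\in D$ and $U'_k$ is an independent copy otherwise. Replace $U'_k$ by $u_k^*$ for $k\in D$. This does not decrease $G(U')$, and it makes $U'$ independent of $U$. The coordinates of $U'$ remain independent, and the law of $U'_k$ is now at most $1+1/(\kappa N)$ times the law of $U_k$. Therefore

$$E\tilde m^2\le m^2\left(1+\frac1{\kappa N}\right)^n\le m^2(1+\epsilon^2/500).$$

By Chebyshev's inequality, $|\tilde m-m|>\epsilon m/4$ has probability at most $0.032$. Likewise, some $u_k^*$ has empirical mass below $\kappa/2$ with probability at most $4n/(\kappa N)\le0.001$, in which case we output $0$. Otherwise we are in Case A with parameter $\kappa/2$ and $M\le N$. Together with (8), this proves Theorem 1 with success probability at least $0.9$.

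**Reduction under Assumption 3.** Write $U_k=F_k^{-1}(1-e^{-Y_k})$, with $F_k^{-1}$ the quantile function and $Y_k$ independent standard exponentials. The response is nondecreasing in each $Y_k$.

Round each $Y_k$ up to a multiple of $d=\epsilon/(5n)$. The result lies between $Y_k$ and $Y_k+d$, and the density of $Y_k+d$ is at most $e^d$ times that of $Y_k$. So the mean of $G$ is multiplied by a factor between $1$ and $e^{nd}\le1+\epsilon/4$.

Next cap the rounded values at $Md$, where $M=\lceil(\Lambda+\log(4n/\epsilon))/d\rceil$. This lowers the mean by at most $ne^{-Md}\le\epsilon m/4$. Listing the $M$ values in decreasing order puts us in Case B. Finally,

$$\exp\left(2\sqrt{\Lambda\log(n+1)}\right)\le\frac{8(n+1)}{\epsilon}\exp\left(2\sqrt{L\log(n+1)}\right).$$

Theorem 2 follows, again with success probability at least $0.9$. □

### 5.2 Proof of Theorem 4

Let $V_k'$ and $A_k'$ be the sums after splitting and before thinning at step $k$. The cells partition $\Omega_k$, and each head dominates its cell. Hence

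$$A_k'=A_{k-1},\qquad V_k'\ge V_{k-1}.$$

Consider a child with corner $z$ and label $\pi=(v,t)$. If $z'$ is the corner of any child counted in $W_\pi$, then (2) and (3) give

$$G(z,v)<te^{-3\delta}<G(z',v).$$

By (M2), $h(z)<h(z')$. Summing over the counted children with their weights, we obtain

$$W_\pi h(z)\le V_k'. \tag{9}$$

Suppose inductively that $V_{k-1}\ge(1-\lambda)^{k-1}m$. Then $V_k'\ge e^{-\Lambda}/2$. With (9) and $h\le1$, this shows that every child satisfies $\tau h(z)\le2\eta V_k'$.

Given the children, the random contributions to $V_k$ are therefore independent, lie in $[0,2\eta V_k']$, and have total mean at most $V_k'$. The same is true for $A_k$, whose contributions are no larger. Thinning preserves conditional means. Bernstein's inequality shows that

$$|V_k-V_k'|\le\lambda V_k',\qquad|A_k-A_k'|\le\lambda V_k' \tag{10}$$

except with probability at most $4\exp(-\lambda^2/(6\eta))=1/(100nT)$. When (10) holds, $V_k\ge(1-\lambda)V_k'\ge(1-\lambda)V_{k-1}$, which continues the induction.

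If (10) holds at every step, then $V_n>0$, and all $V_k$ and $V_k'$ are at most $(1-\lambda)^{-n}V_n\le2V_n$. Thus $|A_n-m|\le2n\lambda V_n=\epsilon V_n/50$, proving (6).

Now condition on Stage 1. The mean of $Z$ is $\sum wE[\hat G(U)\mid U\in B]$, which is within $2\delta V_n\le\epsilon V_n/50$ of $A_n$. The ratios defining $Z$ lie in $[0,2]$ by (M1) and (2). By Hoeffding's inequality, $Z$ is within $\epsilon\hat V/100\le\epsilon V_n/50$ of its mean, except with probability at most $2\exp(-J\epsilon^2/20000)\le1/(100T)$. This proves (7). □

### 5.3 Proof of Theorem 5

Put $\beta=1/(240n)$. At each step $k$, group the prefixes into bins according to $\lfloor-\beta^{-1}\log h(z)\rfloor$. From each nonempty bin choose one prefix with the smallest $h$ and one with the largest. Drop repeated values of $h$, and list the chosen prefixes as $\zeta_1,\ldots,\zeta_r$ in increasing order of $h$. Then $r\le2(\Lambda/\beta+1)\le3\Lambda/\beta$.

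The *gaps* at step $k$ are the pairs $(\zeta_i,\zeta_{i+1})$. There are at most $3n\Lambda/\beta=720n^2\Lambda$ gaps over all steps. A probe $(v,t)$ at step $k$ *resolves* such a gap if

$$e^{5\delta}G(\zeta_i,v)<t<e^{-\delta}G(\zeta_{i+1},v). \tag{11}$$

By (M2) and (2), it then separates $z$ from $z'$ whenever $h(z)\le h(\zeta_i)$ and $h(z')\ge h(\zeta_{i+1})$. Call a probe at step $k$ *new* if it resolves a gap that no probe in $\Pi_k$ resolves.

**Unseparated prefixes.** Let $z,z'$ have length $k$, with $h(z)\le h(z')$, and suppose no probe in $\Pi_k$ separates $z$ from $z'$. Let $\ell(z,z',v)$ be the Lebesgue measure of the set of $t\in(G(z,v),G(z',v)]$ for which $(v,t)$ is not new. We claim that

$$E\,\ell\big(z,z',(U_{k+1},\ldots,U_n)\big)\le3\beta h(z'). \tag{12}$$

If $z$ and $z'$ share a bin, the left side is at most $h(z')-h(z)\le\beta h(z')$. Otherwise let $\zeta_i$ be the top of the bin of $z$, and $\zeta_j$ the bottom of the bin of $z'$. By (M2), for every $v$,

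$$G(z,v)\le G(\zeta_i,v)\le\cdots\le G(\zeta_j,v)\le G(z',v).$$

The first and last intervals in this chain each have expected length at most $\beta h(z')$.

No gap between $\zeta_i$ and $\zeta_j$ is resolved by $\Pi_k$, since a resolving probe would separate $z$ from $z'$. In the interval belonging to one of these gaps, every $t$ satisfying (11) therefore gives a new probe. The other values of $t$ in that interval have measure at most $(e^{5\delta}-e^{-\delta})G(z',v)\le7\delta G(z',v)$. Summing over the gaps gives at most $21\delta\Lambda\beta^{-1}G(z',v)\le\beta G(z',v)$. This proves (12).

**The draw in Stage 3.** Given Stage 1, the triple $(B,U,t)$ has law $\nu/(e^\delta\hat V)$. Here $\nu$ gives weight $w$ to the particle $B$, uses the conditional input law for $U$, and uses Lebesgue measure for $t\in(0,e^\delta\hat G(z_B)]$. This interval contains $(0,G(z_B)]$, so

$$\nu\big(G(U)<t\le G(z_B)\big)=V_n-A_n. \tag{13}$$

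By (M1), $G(H_k)$ is nondecreasing in $k$, from $G(H_0)=G(U)$ to $G(H_n)=G(z_B)$. The event in (13) is thus partitioned by the events $\{G(H_{k-1})<t\le G(H_k)\}$. Let $D_k$ be the $\nu$-measure of the part of the $k$th event on which $((U_{k+1},\ldots,U_n),t)$ is not new. Then

$$D_k=\sum w\,E\left[\ell\big((z_1,\ldots,z_{k-1},U_k),(z_1,\ldots,z_k),(U_{k+1},\ldots,U_n)\big)\,\middle|\,U\in B\right],$$

where the sum is over the final particles and $(z_1,\ldots,z_n)=z_B$.

The integrand depends on a particle only through its ancestor at step $k$. Later splitting leaves such a sum unchanged, and later thinning preserves its conditional mean. So, given the history $\mathcal F_k$ through step $k$, the mean of $D_k$ is the corresponding sum over the particles at step $k$, with the suffix having its unconditioned law.

In such a particle, $U_k$ belongs to the cell headed by $z_k$. By the splitting rule, no probe separates the first prefix in the integrand from the second. Thus (12) applies and gives

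$$E[D_k\mid\mathcal F_k]\le3\beta V_k.$$

With the convention $0/0=0$, we get $E\sum_kD_k/V_k\le3\beta n=1/80$. By Markov's inequality, $\sum_kD_k/V_k\le1/8$ with probability at least $0.9$. Combining this with (6), with probability at least $0.89$,

$$V_n>0\quad\text{and}\quad\sum_kD_k\le V_n/4. \tag{14}$$

Condition on an outcome of Stage 1 satisfying (14). If $A_n>V_n/2$, then (7) implies $Z\ge\hat V/4$, so the round returns with probability at least $0.99$.

Suppose instead that $A_n\le V_n/2$. We may imagine that the Stage 3 draw is made whether or not the round returns. By (13) and (14), with probability at least

$$\frac{V_n/4}{e^\delta\hat V}\ge\frac{e^{-2\delta}}4\ge0.24,$$

there is a $k$ with $G(H_{k-1})<t\le G(H_k)$ for which $(v,t)$ is new, where $v=(U_{k+1},\ldots,U_n)$.

It remains to check that Stage 3 selects this $k$. For this purpose, restrict "new" in the definitions of $\ell$ and $D_k$ to mean that the unresolved gap $(\zeta_i,\zeta_{i+1})$ in (11) also satisfies $h(z)\le h(\zeta_i)$ and $h(\zeta_{i+1})\le h(z')$, where $z,z'$ are the two prefixes being compared. The proof of (12) used only such gaps, so all the bounds above remain valid. With this restriction, (11) and (M2) give

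$$G(H_{k-1})<te^{-5\delta},\qquad G(H_k)>te^{\delta}.$$

Hence $\hat G(H_j)<t$ for all $j<k$, while $\hat G(H_k)>t$. Stage 3 therefore adds this probe to $\Pi_k$, unless the round has already returned. The total probability is at least $0.89\cdot0.24>1/5$. □

### 5.4 Proof of Theorem 6

A child of weight $w$ and label $\pi$ survives with probability at most $w/(\eta W_\pi)$.

**Case A.** Each parent has exactly one unlabelled child, which carries at least a fraction $\kappa$ of its weight. If the parent has a child labelled $\pi$, then by (3) its unlabelled child is counted in $W_\pi$. The children labelled $\pi$ therefore weigh at most $W_\pi/\kappa$ in total, and at most $1/(\kappa\eta)$ of them survive in expectation. Thus

$$EK_k\le EK_{k-1}+|\Pi_k|/(\kappa\eta),$$

and the bound follows by summation.

**Case B.** Set

$$\theta=\min\left\{1,\sqrt{\log(n+1)/\Lambda}\right\},\qquad R=(n+1)^{1/\theta}.$$

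Call a child *light* if its weight is at most $R$ times the total weight of its siblings opened before it, and *heavy* otherwise. The first child is heavy, so every light child has a label.

Suppose a child is labelled $\pi=(v,t)$. The corner of the preceding sibling satisfies $\hat G(\cdot,v)>t$, and all still earlier heads dominate the head of that sibling. By (M1) and (2), every earlier sibling is counted in $W_\pi$. The child itself is not counted, by (3). It follows that no two siblings have the same label. The light children labelled $\pi$ therefore weigh at most $RW_\pi$ in total. In expectation, at most $|\Pi_k|R/\eta$ light children survive step $k$.

Now list the heavy children of one parent from the last opened to the first. Their cell probabilities decrease by a factor of at least $R$ each time, so

$$\sum_{C\text{ heavy}}P_k(C)^\theta\le\sum_{j\ge0}R^{-j\theta}=1+\frac1n.$$

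Let $\Phi_k=\sum w^\theta$ over the particles after step $k$. By concavity, thinning does not increase the expected value of $w^\theta$. Heavy children thus contribute at most $(1+1/n)E\Phi_{k-1}$ to $E\Phi_k$. For light survivors, use $w^\theta\le1+w$ and the fact that the expected total weight is one. We obtain

$$E\Phi_k\le\left(1+\frac1n\right)E\Phi_{k-1}+\frac{|\Pi_k|R}{\eta}+1,$$

and hence $E\Phi_k\le e(1+n+TR/\eta)$.

Every particle has weight at least $\eta e^{-\Lambda}$, so $K_k\le\eta^{-1}e^{\theta\Lambda}\Phi_k$. Both $e^{\theta\Lambda}$ and $R/(n+1)$ are at most $\exp(\sqrt{\Lambda\log(n+1)})$, which gives the stated bound. □

### 5.5 Proof of Corollary 1

For (a), replace $U_k$ by $\min(U_k,c_k)$. Assumption 2 then holds with $u_k^*=c_k$. By monotonicity and (4), the probability of the event lies in $[(1-\epsilon/8)p,p]$. The mean response is therefore within $\epsilon p/4$ of $p$, as required in Section 5.1.

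For (b), use the response

$$G=\exp\left(-\Lambda\min\{1,(y-\mu(X_n))_+/\Delta\}\right).$$

It satisfies $1(\mu(X_n)>y)\le G\le e^{-\Lambda}+1(\mu(X_n)>y-\Delta)$. By (5), its mean is within $\epsilon p/4$ of $p$, with or without the capping in (a).

An estimate of $\mu(X_n)$ with error at most $\delta\Delta/\Lambda$ gives (2). A median of sample means achieves this with failure probability $\rho$, using

$$O\left(\left(1+\frac{\sigma^2\Lambda^2}{\delta^2\Delta^2}\right)\log\frac1\rho\right)$$

calls. Store each estimate and reuse it if the same input vector is requested again. Let $Q$ be the bound on the expected number of evaluations from Section 5.1. Stop after $100Q$ evaluations, and take $\rho=10^{-4}/Q$.

For the analysis, draw the estimates for all points of the finite input space in advance, and replace the failed ones by exact values. This gives a fixed function satisfying (2). With that function the procedure succeeds with probability at least $0.9$, and exceeds $100Q$ evaluations with probability at most $0.01$. The actual run agrees with this one until it requests a failed estimate, which happens with probability at most $100Q\rho=0.01$. □

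### 5.6 Proof of Theorem 3

Parts (a) and (b) use a standard planting argument. See Messana et al. (2024) for a related query bound in knapsack optimization.

Suppose an event $\mathcal E$ has positive probability, and each event in a family $\{\mathcal E_S\}$ has at least twice that probability. Under $\mathcal E$, a $1/4$-accurate procedure outputs at most $\frac54P(\mathcal E)$ with probability at least $3/4$. Under $\mathcal E_S$, it does so with probability at most $1/4$. So for each $S$, the run on $\mathcal E$ must call a point where $\mathcal E_S$ and $\mathcal E$ differ with probability at least $1/2$. If each point reveals a difference for at most a fraction $\gamma$ of the indices $S$, averaging over $S$ gives at least $1/(2\gamma)$ expected calls.

(a) Put $s=\lfloor\sqrt{L/\log n}\rfloor-1$, $q=n^{-(s+1)}$ and $y=s+1-1/(2s)$. Then $s\ge1$, $s\ge\frac13\sqrt{L/\log n}$ and $s+1\le n^{3/4}$. Let $\mathcal E$ have all $a_k=1$, so that it is the event of at least $s+1$ ones. We have

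$$e^{-L}\le q^{s+1}\le P(\mathcal E)\le\binom n{s+1}q^{s+1}\le q^s/2.$$

For $|S|=s$, let $\mathcal E_S$ have $a_k=1+1/s$ on $S$ and $a_k=1$ elsewhere. This adds exactly one point to $\mathcal E$, the indicator vector of $S$. That point has probability $q^s(1-q)^{n-s}\ge q^s/2$. The argument above applies with

$$1/\gamma=\binom ns\ge(n/s)^s\ge n^{s/4}.$$

The last quantity is at least $\exp(\frac1{12}\sqrt{L\log n})$ and at least $q^{-1/8}$.

(b) Let $\mathcal E=\{\sum_kU_k\ge3n/4\}$. Hoeffding's inequality gives $P(\mathcal E)\le e^{-n/8}$. For $|S|=s=\lfloor n/8\rfloor$, let

$$\mathcal E_S=\mathcal E\cup\{U_k=1\text{ for all }k\in S\}.$$

Then $P(\mathcal E_S)\ge2^{-n/8}\ge2P(\mathcal E)$. These events are computed by monotone recursions whose state is the partial sum together with the product of the inputs seen so far in $S$. A point with fewer than $3n/4$ ones belongs to $\mathcal E_S$ for at most a fraction $\gamma=(3/4)^s$ of the sets $S$.

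(c) Take the known event that all $n$ inputs equal one. Let the inputs be i.i.d. Bernoulli, with parameter either $\kappa$ or $\kappa'=\kappa(1+3\epsilon/n)$. The ratio of the two probabilities is at least $1+3\epsilon>(1+\epsilon)/(1-\epsilon)$. Calls give no information about the parameter, so the two laws of the data must be at total variation distance at least $1/2$. Their Kullback–Leibler divergence is at most

$$nN\frac{(\kappa'-\kappa)^2}{\kappa(1-\kappa)}\le\frac{12N\kappa\epsilon^2}{n}.$$

By Pinsker's inequality it is at least $1/2$, which gives $N\ge n/(24\kappa\epsilon^2)$. □
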